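\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,enumitem,booktabs}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\OP}{\textsf{OptPairs}}
\newcommand{\OPP}{\ensuremath{\textsf{OptPairs}^{+}}}
\DeclareMathOperator{\conv}{conv}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title[Copositive $2\times2$-convexifications]{A logarithmic guarantee for $2\times 2$-convexifications of pairwise copositive convex quadratics with indicators}
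\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study how well a relaxation built from bivariate terms can approximate the convex envelope of a convex quadratic with $n$ nonnegative variables and indicators. We treat every positive semidefinite matrix that stays positive semidefinite when its positive off-diagonal entries are set to zero. These matrices give exactly the convex quadratics that are sums of copositive bivariate forms. No assumption is made on the condition number.

Let $\delta$ be the smallest positive indicator value at a fractional point. On this class, the optimal $2\times2$ relaxation of Han, G\'omez and Atamt\"urk can underestimate the envelope by a factor $1/\delta$, and so can convexifications with convex blocks of any order below $n$. We prove that requiring the lifted matrix to be entrywise nonnegative reduces the factor to $O(\log(2\min\{n,1/\delta\}))$. If the Small-Set Expansion Hypothesis holds and $\mathrm{P}\ne\mathrm{NP}$, no polynomial-time relaxation has a better dependence on $\delta$, up to a constant. The proof is a rounding procedure, and it also gives approximation algorithms for sparse minimum-variance portfolios on the same class.
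\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

This paper concerns the problem
\[
\text{(QI)}\qquad \min\{a'x+b'y+y'Qy:\ (x,y)\in\I_n\},
\]
where $n\ge2$, the matrix $Q$ is positive semidefinite (PSD), and
\[
\I_n=\{(x,y)\in\{0,1\}^n\times\R^n_+:\ y_i=0\text{ whenever }x_i=0\}.
\]
The best convex substitute for the quadratic term is its \emph{convex envelope}
\[
\varphi_Q(x,y)=\inf\big\{t:\ (x,y,t)\in\conv\{(\bar x,\bar y,\bar t)\in\I_n\times\R:\ \bar t\ge\bar y'Q\bar y\}\big\}.
\]
As the envelope is intractable in general, one usually splits $y'Qy$ into simple terms and convexifies each of them.

Univariate terms lead to the perspective reformulation \cite{FG,GL}, and the best choice of such terms is found by a semidefinite program (SDP) \cite{DCL}. Bivariate terms are studied in \cite{AG18,AGH,FGH}. Han, G\'omez and Atamt\"urk \cite{HGA} complete the description of the convex bivariate case. They also derive an SDP relaxation, \OP, that dominates every decomposition into convex bivariate terms and a convex remainder. Lifted hulls that cover nonconvex bivariate terms are given in \cite{AB,DK,ZOY}.

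Much less is known about how far such relaxations are from $\varphi_Q$. Wei et al.\ \cite{WAGK} list the lack of a way to establish their strength, other than by computation, among the basic limitations of the decomposition approach. Exact, approximate and probabilistically exact methods exist under various structural assumptions, such as a Stieltjes, low-rank or tree-like matrix \cite{AG23,BC,CFGHL,FaG,HGP,LAGK}. For a related problem, Wei \cite{Wei} bounds the quality of diagonal relaxations in terms of eigenvalues and diagonal dominance.

Convex bivariate terms add up only to scaled diagonally dominant matrices \cite{BCPT}. This excludes, for instance, the covariance matrix of three or more strongly positively correlated assets. Since $y\ge0$, however, the nonconvex term $y_iy_j$ is also nonnegative. Accordingly, we call $Q$ \emph{pairwise copositive} if $y'Qy$ is a sum of quadratic forms in at most two variables, each nonnegative on $\R^n_+$. We write $\cP_n$ for the cone of PSD pairwise copositive matrices.

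A PSD matrix belongs to $\cP_n$ exactly when it stays PSD after its positive off-diagonal entries are set to zero (Lemma~\ref{lem:class}). Thus $\cP_n$ contains the scaled diagonally dominant matrices, the entrywise nonnegative PSD matrices, and their sums. It also contains every correlation matrix whose negative entries sum to at least $-1$ in each row, however large the positive correlations are.

\subsection*{Contributions}
Let \OPP\ denote \OP\ together with the inequalities $Y_{ij}\ge0$, where $Y$ is the matrix variable that stands for $yy'$. Let $\rho_Q(x,y)$ be the resulting lower bound on $\varphi_Q(x,y)$. Let $\delta(x)$ be the smallest positive entry of $x$, with $\delta(0)=1$, and put
\[
\Lambda(x)=\log\big(2\min\{n,1/\delta(x)\}\big).
\]

\subsubsection*{1. We prove a logarithmic guarantee on $\cP_n$}
There is an absolute constant $C$ such that
\[
\rho_Q(x,y)\le\varphi_Q(x,y)\le C\Lambda(x)\,\rho_Q(x,y)
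\]
for all $Q\in\cP_n$ and all $(x,y)\in[0,1]^n\times\R^n_+$ (Theorem~\ref{thm:main}). The proof rounds a feasible point of the relaxation to a distribution on $\I_n$ with mean $(x,y)$. One distribution serves all matrices in $\cP_n$.

\subsubsection*{2. We show that convex blocks cannot give this guarantee, and that it is conditionally optimal}
Without $Y\ge0$, the ratio on $\cP_n$ can be $1/\delta(x)$, even with convex blocks of order $n-1$ (Proposition~\ref{prop:convex}). Under the Small-Set Expansion Hypothesis, it is NP-hard to approximate $\varphi_Q$ on $\cP_n$ within a small constant times $\log(1/\delta(x))$ (Theorem~\ref{thm:hard}). Table~\ref{tab:summary} collects these bounds. The guarantee fails for a single term in three variables (Example~\ref{ex:three}).

\begin{table}[h]
\centering
\caption{Worst-case ratio of $\varphi_Q$ to the relaxation bound, over all $n$, all $Q\in\cP_n$ and all points with $x\ge\delta\one$.}\label{tab:summary}
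\begin{tabular}{ll}
\toprule
Relaxation & Ratio\\
\midrule
Natural bound $y'Qy$ & $1/\delta$\\
\OP, or convex blocks of any order below $n$ & $1/\delta$\\
\OPP & $O(\log(2/\delta))$\\
Any polynomial-time bound (conditional) & $\Omega(\log(1/\delta))$\\
\bottomrule
\end{tabular}
\end{table}

\subsubsection*{3. We round to sparse portfolios}
For $Q\in\cP_n$, we obtain a randomized $O(\log n)$-approximation for the long-only minimum-variance problem with nonnegative fixed costs. With a limit of $k$ assets instead, we find a portfolio of $O(k)$ assets whose variance is within a factor $O(\log(2n/k))$ of the best with $k$ assets (Corollary~\ref{cor:portfolio}).

\medskip
The closest earlier result in technique is due to Raghavendra, Steurer and Tetali \cite{RSTe}. They approximate, within a factor $O(\log(1/\delta))$, the least Rayleigh quotient of a graph Laplacian over vectors whose support has measure about $\delta$. We borrow the idea of localizing SDP vectors with Gaussian caps from that line of work; see also \cite{CMM}. Two further difficulties arise here. The rounding must reproduce all $2n$ means $(x,y)$, although the $x_i$ may have very different magnitudes. It must also control arbitrary positive cross products. The hardness result rests on a theorem of Raghavendra, Steurer and Tulsiani \cite{RSTu}.

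\subsection*{Outline}
In \S\ref{sec:relax} we characterize $\cP_n$ and define \OPP. In \S\ref{sec:round} we construct the rounding and prove the guarantee. In \S\ref{sec:compare} we compare \OPP\ with other relaxations. In \S\ref{sec:portfolio} we treat portfolio problems, and \S\ref{sec:concl} concludes.

\subsection*{Notation}
We write $[n]=\{1,\dots,n\}$, $z_+=\max\{z,0\}$, and $\one$ for the vector of ones. The matrix $Q^-$ is obtained from $Q$ by setting its positive off-diagonal entries to zero, and $Q^+=Q-Q^-$. The relation $Y\ge0$ is entrywise. Logarithms are natural, and all constants hidden in $O(\cdot)$ are absolute. Finally, $G$ is a standard normal variable and $\Psi(\tau)=\Prob(G>\tau)$.

\section{Pairwise copositive quadratics and their relaxation}\label{sec:relax}

In this section we describe the class $\cP_n$ and extract the constraints of \OPP\ that the rounding uses.

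\begin{lemma}\label{lem:class}
A PSD matrix $Q$ belongs to $\cP_n$ if and only if $Q^-\succeq0$. In that case, $y'Q^-y$ is a sum of terms $(\alpha y_i-\beta y_j)^2$ with $\alpha,\beta\ge0$.
\end{lemma}
\begin{proof}
Suppose $Q^-\succeq0$. The Perron--Frobenius theorem, applied to each irreducible block, gives a vector $p>0$ with $Q^-p\ge0$. Then
\[
y'Q^-y=\sum_{i<j}|Q^-_{ij}|\,p_ip_j\Big(\frac{y_i}{p_i}-\frac{y_j}{p_j}\Big)^2+\sum_i\frac{(Q^-p)_i}{p_i}\,y_i^2 .
\]
Adding the terms $2Q^+_{ij}y_iy_j$ shows that $Q\in\cP_n$.

Conversely, let $Q\in\cP_n$. A copositive bivariate form with a negative cross coefficient is PSD. Hence deleting the positive cross coefficients from the terms of a decomposition leaves a PSD matrix $L$. It has the same diagonal as $Q$, and $L_{ij}\le Q^-_{ij}\le0$ for $i\ne j$. Therefore $z'Q^-z\ge|z|'Q^-|z|\ge|z|'L|z|\ge0$ for all $z\in\R^n$.
\end{proof}

Following \cite{HGA}, let $\cW$ be the set of points $(x_1,x_2,y_1,y_2,Y_{11},Y_{12},Y_{22})$ for which some $3\times3$ matrix $W\succeq0$ satisfies $W_{12}=Y_{12}$, $W_{33}\ge x_1+x_2-1$ and
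\begin{equation}\label{eq:W}
\begin{pmatrix}Y_{ii}-W_{ii}&y_i-W_{3i}\\ y_i-W_{3i}&x_i-W_{33}\end{pmatrix}\succeq0,\qquad 0\le W_{3i}\le y_i,\qquad i=1,2 .
\end{equation}
The relaxation that we study is
\begin{align*}
\min\ \ &a'x+b'y+\ip{Q}{Y}\\
(\OPP)\qquad\text{s.t.}\ \ &Y-yy'\succeq0,\quad Y\ge0,\\
&(x_i,x_j,y_i,y_j,Y_{ii},Y_{ij},Y_{jj})\in\cW\qquad\forall i<j,\\
&0\le x\le\one,\quad y\ge0 .
\end{align*}
Dropping $Y\ge0$ gives \OP. The inequalities $Y\ge0$ are the usual ones of doubly nonnegative relaxations; what is new here is their effect on the worst case.

Let $\rho_Q(x,y)$ be the infimum of $\ip{Q}{Y}$ over all $Y$ for which $(x,y,Y)$ is feasible. The feasible set is convex, and it contains $(x,y,yy')$ for each $(x,y)\in\I_n$: take $W=(y_i,y_j,1)(y_i,y_j,1)'$ if $x_i=x_j=1$, and $W=0$ otherwise. Hence $\rho_Q\le\varphi_Q$.

Let $\cR_n$ be the set of points $(x,y,Y)$ with $0\le x\le\one$, $y\ge0$, $Y\succeq yy'$, $Y\ge0$ and
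\begin{equation}\label{eq:pair}
(\alpha y_i-\beta y_j)_+^2\le x_i\,(\alpha^2Y_{ii}-2\alpha\beta Y_{ij}+\beta^2Y_{jj})\qquad\forall i\ne j,\ \alpha,\beta\ge0 .
\end{equation}
These are lifted forms of the inequalities for $(y_1-y_2)^2$ in \cite{AG18}.

\begin{lemma}\label{lem:implied}
Every feasible point of \OPP\ belongs to $\cR_n$.
\end{lemma}
\begin{proof}
By symmetry, take $(i,j)=(1,2)$, and let $\lambda\ge0$. Evaluate the quadratic form of $W$ at $(\alpha,-\beta,-\lambda)$, and that of the matrix in \eqref{eq:W} with $i=1$ at $(\alpha,-\lambda)$. Add both values to the nonnegative quantity $\beta^2(Y_{22}-W_{22})+2\lambda\beta(y_2-W_{32})$. The result is
\[
\alpha^2Y_{11}-2\alpha\beta Y_{12}+\beta^2Y_{22}-2\lambda(\alpha y_1-\beta y_2)+\lambda^2x_1\ge0 .
\]
Minimizing over $\lambda\ge0$ gives \eqref{eq:pair}.
\end{proof}

It is convenient to view the envelope probabilistically. A \emph{representation} of $(x,y)\in[0,1]^n\times\R^n_+$ is a square-integrable random vector $\xi\ge0$ with
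\[
\E\xi=y\qquad\text{and}\qquad\Prob(\xi_i>0)\le x_i\quad\forall i\in[n].
\]
By switching on additional indicators at random, one completes $\xi$ to a random point of $\I_n$ with mean $(x,y)$. Conversely, every convex combination of points of $\I_n$ gives a representation. Since the mean of a random point of a convex set in $\R^N$ lies in that set,
\begin{equation}\label{eq:env}
\varphi_Q(x,y)=\inf\{\E\,\xi'Q\xi:\ \xi\text{ is a representation of }(x,y)\}.
\end{equation}

\section{Rounding the relaxation}\label{sec:round}

In this section we fix $(x,y,Y)\in\cR_n$ and construct a representation of $(x,y)$. We abbreviate $\delta=\delta(x)$ and $\Lambda=\Lambda(x)$.

The two signs make opposite demands. A negative cross product asks that $\xi_i$ and $\xi_j$ be large together, and a positive one asks that they not be. We build $\xi$ as a Poisson sum of small pieces, each a product of two factors. The first factor (\S\ref{sec:profiles}) gives each variable the right mean and support. The second (\S\ref{sec:local}) makes variables that are nearly orthogonal in $Y$ unlikely to occur in the same piece. Both factors vary slowly between variables that are nearly parallel in $Y$.

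\subsection{Normalization}\label{sec:normal}
If $Y_{ii}=0$, then $y_i=0$ and row $i$ of $Y$ vanishes, so we set $\xi_i=0$ and discard $i$. The arguments below use $n$ only as an upper bound on the number of indices, and $\delta$ only as a lower bound on the positive entries of $x$. We may therefore assume that $r_i:=\sqrt{Y_{ii}}>0$ for all $i\in[n]$.

Choose unit vectors $u_i\in\R^n$ with $Y_{ij}=r_ir_j\ip{u_i}{u_j}$, and put $h_i=y_i/r_i$. Add an index $0$ with $u_0=0$ and $h_0=x_0=0$. Let $V=\{0\}\cup[n]$ and $d_{ij}=\|u_i-u_j\|$. Taking $\alpha=1/r_i$ and $\beta\in\{0,1/r_j\}$ in \eqref{eq:pair} gives
\begin{equation}\label{eq:onesided}
h_i-h_j\le\sqrt{x_i}\,d_{ij}\qquad\forall i,j\in V .
\end{equation}
We call a pair $i,j\in[n]$ \emph{far} if $d_{ij}>1$, that is, if $\ip{u_i}{u_j}<1/2$. Sums over far pairs run over ordered pairs.

\begin{lemma}\label{lem:compare}
Let $f_1,\dots,f_n$ be vectors in a real Hilbert space with $\|f_i\|^2\le A$ and $\|f_i-f_j\|^2\le Bd_{ij}^2$. Put $M_{ij}=r_ir_j\ip{f_i}{f_j}$. Then every $Q\in\cP_n$ satisfies
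\[
\ip{Q}{M}\le(2A+B)\ip{Q}{Y}+\sum_{i,j\text{ far}}Q^+_{ij}M_{ij}.
\]
If $Q\ge0$, the same holds with $2A$ in place of $2A+B$.
\end{lemma}
\begin{proof}
For $\alpha\ge\beta\ge0$ we have $\|\alpha f_i-\beta f_j\|\le(\alpha-\beta)\sqrt A+\beta\sqrt B\,d_{ij}$. By the Cauchy--Schwarz inequality,
\[
\|\alpha f_i-\beta f_j\|^2\le(A+B)\big((\alpha-\beta)^2+\alpha\beta d_{ij}^2\big)=(A+B)\|\alpha u_i-\beta u_j\|^2 .
\]
By symmetry this holds for all $\alpha,\beta\ge0$. Summing over the terms in Lemma~\ref{lem:class} gives $\ip{Q^-}{M}\le(A+B)\ip{Q^-}{Y}$. If $Q\ge0$, then $Q^-$ is diagonal and the factor $A$ suffices.

If $i,j$ is not far, then $M_{ij}\le Ar_ir_j\le2AY_{ij}$. As $Y\ge0$, these pairs contribute at most $2A\ip{Q^+}{Y}$ to $\ip{Q^+}{M}$. The claim follows because $\ip{Q^-}{Y}$ and $\ip{Q^+}{Y}$ are nonnegative and add up to $\ip{Q}{Y}$.
\end{proof}

The next lemma shows that convexity limits the total weight of the positive entries, including those on which $Y$ vanishes.

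\begin{lemma}\label{lem:crude}
Every $Q\in\cP_n$ satisfies
\[
y'Q^+y\le y'Qy\le\ip{Q}{Y}\qquad\text{and}\qquad r'Q^+r\le r'Qr\le17n^3\ip{Q}{Y}.
\]
\end{lemma}
\begin{proof}
All inequalities but the last follow from $Q^-\succeq0$, $Q\succeq0$ and $Y\succeq yy'$. For the last one, define $\theta_i\in\R^n_+$ by $\theta_{ic}=(1/2-d_{ic})_+$ for $c\in[n]$, and let $f_i=\theta_i/\|\theta_i\|_1$. Then $\|f_i\|_2\le1$. Since $\|\theta_i\|_1\ge1/2$,
\[
\|f_i-f_j\|_2\le\|f_i-f_j\|_1\le2\|\theta_i-\theta_j\|_1/\|\theta_i\|_1\le4n\,d_{ij}.
\]
For a far pair, $f_i$ and $f_j$ have disjoint supports. Lemma~\ref{lem:compare} thus gives $\ip{Q}{M}\le(2+16n^2)\ip{Q}{Y}\le17n^2\ip{Q}{Y}$.

Let $z^c$ be the vector with entries $r_if_{ic}$. Then $r=\sum_cz^c$ and $M=\sum_cz^c(z^c)'$. By convexity, $r'Qr\le n\sum_c(z^c)'Qz^c=n\ip{Q}{M}$.
\end{proof}

\subsection{Matching the means and the supports}\label{sec:profiles}
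The simplest function with integral $h_i$ and support $(0,x_i]$ is constant there. It is unsuitable, because $x_i$ and $x_j$ may differ greatly while $d_{ij}$ is small. Instead, we split $h$ into layers, one for each order of magnitude of $x$. Each layer is given by McShane's extension formula \cite{McS}. To make the bound independent of the number of layers we contract very short distances, a device familiar from metric embeddings.

\begin{lemma}\label{lem:profile}
There are step functions $\zeta_i:(0,1]\to\R_+$, $i\in[n]$, such that, with norms taken in $L^2(0,1]$:
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\int\zeta_i=h_i$, and $\zeta_i$ vanishes outside $(0,x_i]$;
\item $\|\zeta_i\|^2=O(1)$ and $\sup\zeta_i=O(h_i/\delta)$;
\item $\|\zeta_i-\zeta_j\|^2=O(\Lambda)\,d_{ij}^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $K\ge1$ be the least integer with $13^{-K}<\sqrt\delta$. For $k=0,\dots,K$, put
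\[
\sigma_k=13^{k-K},\qquad V_k=\{i\in V:\sqrt{x_i}\le\sigma_k\},\qquad D_k(i)=\min_{a\in V_k}d_{ai}.
\]
Then $0\in V_0\subseteq\dots\subseteq V_K=V$, so $D_k(i)\le1$ and $D_k(i)$ is nonincreasing in $k$. On $V_0$ we have $x_i=0$, and hence $h_i=0$ by \eqref{eq:onesided}.

\smallskip
\emph{Contracted distances.} Call a pair $i,j\in V$ \emph{$k$-short} if
\[
d_{ij}\le\frac{\min\{D_k(i),D_k(j)\}}{2n}.
\]
In the complete graph on $V$, give length $0$ to the $k$-short pairs and length $d_{ij}$ to the others. Let $d^k$ be the shortest-path distance. Clearly $d^k\le d$. Moreover,
\begin{equation}\label{eq:half}
d^k_{ai}\ge d_{ai}/2\qquad\forall a\in V_k,\ i\in V .
\end{equation}
To see this, take a simple path from $a$ to $i$, and let $\ell\ge d_{ai}$ be its $d$-length. Each of its vertices has $D_k\le\ell$, and it has at most $n$ edges. Its $k$-short edges therefore have total $d$-length at most $\ell/2$.

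\smallskip
\emph{Layers.} Let $h^0=h$. For $k=1,\dots,K$ and $i\in V$, define
\[
w^k_i=\max_{a\in V_k}\big(h^{k-1}_a-12\sigma_kd^k_{ai}\big)_+,\qquad h^k_i=h^{k-1}_i-w^k_i .
\]
By the triangle inequality for $d^k$,
\begin{equation}\label{eq:lip}
|w^k_i-w^k_j|\le12\sigma_kd^k_{ij}\le12\sigma_kd_{ij}.
\end{equation}
Since $12\sum_{l<k}\sigma_l\le\sigma_k$, inequalities \eqref{eq:onesided} and \eqref{eq:lip} give
\begin{equation}\label{eq:resid}
h^{k-1}_a-h^{k-1}_j\le2\sigma_kd_{aj}\qquad\forall a\in V_k,\ j\in V .
\end{equation}

We claim that $h^k\ge0$ and that $h^k$ vanishes on $V_k$. This holds for $k=0$. Assume it for $k-1$. By \eqref{eq:half} and \eqref{eq:resid}, each $a\in V_k$ satisfies
\[
h^{k-1}_a-12\sigma_kd^k_{ai}\le h^{k-1}_a-6\sigma_kd_{ai}\le h^{k-1}_i .
\]
Hence $w^k_i\le h^{k-1}_i$. For $i\in V_k$, the choice $a=i$ gives equality. This proves the claim. In particular $h^K=0$, so $\sum_kw^k_i=h_i$.

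Say that layer $k$ is \emph{active} at $i$ if $w^k_i>0$. In that case, let $a$ attain the maximum defining $w^k_i$, and let $j\in V_{k-1}$ be nearest to $i$. As $h^{k-1}_j=0$, inequalities \eqref{eq:half} and \eqref{eq:resid} give
\[
0<w^k_i\le2\sigma_k\big(d_{ai}+D_{k-1}(i)\big)-6\sigma_kd_{ai}\le2\sigma_k\big(D_{k-1}(i)-2D_k(i)\big).
\]
Thus every layer $k$ that is active at $i$ satisfies
\begin{equation}\label{eq:active}
w^k_i\le2\sigma_kD_{k-1}(i),\qquad D_k(i)<\tfrac12D_{k-1}(i),\qquad x_i>\sigma_{k-1}^2 .
\end{equation}
The last inequality holds because $D_{k-1}(i)>0$ forces $i\notin V_{k-1}$.

\smallskip
\emph{The functions.} The intervals $J_k=(\sigma_{k-1}^2/2,\sigma_{k-1}^2]$ are disjoint and have lengths $|J_k|=\sigma_k^2/338$. Let $\zeta_i$ equal $w^k_i/|J_k|$ on $J_k$ for $k=1,\dots,K$, and zero elsewhere. Then (i) follows from $\sum_kw^k_i=h_i$ and \eqref{eq:active}.

By \eqref{eq:active}, the numbers $D_{k-1}(i)\le1$ at least halve from one active layer to the next. Therefore
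\[
\|\zeta_i\|^2=338\sum_k(w^k_i/\sigma_k)^2\le338\cdot4\cdot\tfrac43 .
\]
The choice of $K$ gives $\sigma_1^2\ge\delta$, so $\zeta_i\le338h_i/\delta$. This proves (ii).

For (iii), we have
\[
\|\zeta_i-\zeta_j\|^2=338\sum_k\big((w^k_i-w^k_j)/\sigma_k\big)^2 .
\]
By \eqref{eq:lip}, the sum is at most $144Kd_{ij}^2=O(\log(2/\delta))\,d_{ij}^2$. It remains to bound it by $O(\log(2n))\,d_{ij}^2$.

By symmetry, it suffices to consider the layers $k_1<k_2<\cdots$ with $w^k_i>w^k_j$. All of them are active at $i$. By \eqref{eq:lip} the pair $i,j$ is not $k_1$-short, so $D_{k_1}(i)\le(2n+1)d_{ij}$. For $m\ge2$, it follows from \eqref{eq:active} that
\[
w^{k_m}_i/\sigma_{k_m}\le2D_{k_m-1}(i)\le2D_{k_{m-1}}(i)\le2^{3-m}(2n+1)\,d_{ij}.
\]
The layers with $m>3+\log_2(2n+1)$ therefore contribute $O(d_{ij}^2)$ in total. Each of the others contributes at most $144d_{ij}^2$, by \eqref{eq:lip}.
\end{proof}

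\subsection{Separating the far pairs}\label{sec:local}
Fix $\tau\ge1$. Let $\nu$ be the standard Gaussian measure on $\R^n$ divided by $\Psi(\tau)$. Define
\[
\chi_i(g)=\frac{(\ip{g}{u_i}-\tau)_+}{\kappa},\qquad\text{where }\kappa=\E[G-\tau\mid G>\tau].
\]

\begin{lemma}\label{lem:local}
With norms and inner products taken in $L^2(\nu)$:
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\int\chi_i\,d\nu=1$, $\nu(\chi_i>0)=1$ and $\|\chi_i\|^2\le32$;
\item $\|\chi_i-\chi_j\|^2\le16\tau^2d_{ij}^2$;
\item $\ip{\chi_i}{\chi_j}\le32e^{-\tau^2/6}$ for every far pair.
\end{enumerate}
\end{lemma}
\begin{proof}
Given $G>\tau$, the excess $G-\tau$ has density proportional to $e^{-\tau z-z^2/2}$ on $z>0$. It is stochastically smaller than an exponential variable of rate $\tau$, so
\begin{equation}\label{eq:tail}
\E(G-\tau)_+^2\le2\Psi(\tau)/\tau^2 .
\end{equation}
By the standard bound on the Mills ratio, the density is at most $\tau+1/\tau\le2\tau$. Hence $\kappa\ge1/(4\tau)$. This gives the bound in (i), and the two identities hold by definition.

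Put $G_i=\ip{g}{u_i}$ for a standard Gaussian vector $g$, and let $c=\ip{u_i}{u_j}\in[0,1]$. Let $F_l$ be the coefficients of $F(z)=(z-\tau)_+$ in the orthonormal Hermite basis. Then
\[
\E\big(F(G_i)-F(G_j)\big)^2=2\sum_{l\ge1}F_l^2(1-c^l)\le2(1-c)\sum_{l\ge1}lF_l^2=d_{ij}^2\,\E F'(G)^2 .
\]
Since $\E F'(G)^2=\Psi(\tau)$, dividing by $\kappa^2\Psi(\tau)$ gives (ii).

For a far pair, $(G_i+G_j)/2$ has variance at most $3/4$. Let $\bar\tau=2\tau/\sqrt3$. The inequality of arithmetic and geometric means, and \eqref{eq:tail} at $\bar\tau$, give
\[
\E F(G_i)F(G_j)\le\E\Big(\frac{G_i+G_j}2-\tau\Big)_+^2\le\E(G-\bar\tau)_+^2\le\frac{2\Psi(\bar\tau)}{\tau^2}.
\]
As $\Psi(z)e^{z^2/2}$ is decreasing, $\Psi(\bar\tau)\le e^{-\tau^2/6}\Psi(\tau)$. This proves (iii).
\end{proof}

\subsection{The guarantee}\label{sec:guarantee}
We can now prove the main result. The losses from the two factors add rather than multiply, because each factor has bounded norm.

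\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. For every $(x,y,Y)\in\cR_n$, there is a representation $\xi$ of $(x,y)$ such that
\begin{align}
\E\,\xi'Q\xi&\le C\Lambda(x)\ip{Q}{Y}&&\text{for all }Q\in\cP_n,\label{eq:main}\\
\E\,\xi'Q\xi&\le C\ip{Q}{Y}&&\text{for all }Q\in\cP_n\text{ with }Q\ge0.\label{eq:mainpos}
\end{align}
Consequently, for all $Q\in\cP_n$ and $(x,y)\in[0,1]^n\times\R^n_+$,
\[
\rho_Q(x,y)\le\varphi_Q(x,y)\le C\Lambda(x)\,\rho_Q(x,y).
\]
\end{theorem}
\begin{proof}
Take $\tau^2=18\Lambda$. Then $\tau\ge1$ and $e^{-\tau^2/6}\le\max\{n^{-3},\delta^3\}$. Equip $\Omega=\R^n\times(0,1]$ with the product of $\nu$ and Lebesgue measure. Let $\Pi$ be a Poisson point process on $\Omega$ with this finite intensity measure. Define
\[
f_i(g,s)=\chi_i(g)\zeta_i(s),\qquad\xi_i=r_i\sum_{\omega\in\Pi}f_i(\omega).
\]

By Campbell's formulas \cite{Kin}, $\E\xi_i=r_i\int f_i=r_ih_i=y_i$, and the covariance matrix of $\xi$ has entries $M_{ij}=r_ir_j\ip{f_i}{f_j}$. The set $\{f_i>0\}$ has measure at most $x_i$, so it meets $\Pi$ with probability at most $x_i$. Hence $\xi$ is a representation of $(x,y)$, and it does not depend on $Q$. For $Q\in\cP_n$,
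\begin{equation}\label{eq:split}
\E\,\xi'Q\xi=y'Qy+\ip{Q}{M}\le\ip{Q}{Y}+\ip{Q}{M}.
\end{equation}

Lemmas~\ref{lem:profile} and~\ref{lem:local} give $\|f_i\|=\|\chi_i\|\|\zeta_i\|=O(1)$ and
\[
\|f_i-f_j\|\le\|\chi_i\|\|\zeta_i-\zeta_j\|+\|\chi_i-\chi_j\|\|\zeta_j\|=O(\sqrt\Lambda)\,d_{ij}.
\]
So Lemma~\ref{lem:compare} applies with $A=O(1)$ and $B=O(\Lambda)$.

It remains to treat the far pairs, for which $M_{ij}\le32e^{-\tau^2/6}r_ir_j\ip{\zeta_i}{\zeta_j}$.
\begin{itemize}
\item \emph{Case $1/\delta\le n$.} Here $e^{-\tau^2/6}\le\delta$. Lemma~\ref{lem:profile} gives $\ip{\zeta_i}{\zeta_j}\le h_j\sup\zeta_i=O(h_ih_j/\delta)$. Thus $M_{ij}=O(y_iy_j)$.
\item \emph{Case $1/\delta>n$.} Here $e^{-\tau^2/6}\le n^{-3}$ and $\ip{\zeta_i}{\zeta_j}=O(1)$. Thus $M_{ij}=O(r_ir_j/n^3)$.
\end{itemize}
In either case, Lemma~\ref{lem:crude} gives $\sum_{i,j\text{ far}}Q^+_{ij}M_{ij}=O(\ip{Q}{Y})$. Together with Lemma~\ref{lem:compare}, inequality \eqref{eq:split} and $\Lambda\ge\log2$, this proves \eqref{eq:main} and \eqref{eq:mainpos}. The last assertion follows from \eqref{eq:env} and Lemma~\ref{lem:implied}.
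\end{proof}

\begin{remark}
The guarantee concerns the quadratic term. For (QI) with $Q\in\cP_n$, it places the optimal value between the values of \OPP\ for $Q$ and for $C\log(2n)\,Q$. It does not bound the ratio of optimal values when the linear terms cancel most of the quadratic one, as they do in index tracking.
\end{remark}

\section{Comparison with other relaxations}\label{sec:compare}

In this section we show that larger convex blocks cannot replace the inequalities $Y\ge0$. We then show, conditionally, that no polynomial-time relaxation improves on Theorem~\ref{thm:main} in terms of $\delta$.

\subsection{Convex blocks}
If $x\ge\delta\one$, then the vector that equals $y/\delta$ with probability $\delta$, and zero otherwise, represents $(x,y)$. Thus $\varphi_Q(x,y)\le y'Qy/\delta$, and even the natural bound is within a factor $1/\delta$.

For $k<n$, the \emph{convex $k\times k$ relaxation} imposes $Y\succeq yy'$ and
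\[
(x_T,y_T,Y_{TT})\in\conv\{(\bar x,\bar y,\bar Y):\ (\bar x,\bar y)\in\I_k,\ \bar Y\succeq\bar y\bar y'\}
\]
for every $T\subset[n]$ of size $k$. It dominates every decomposition into convex terms in $k$ variables and a convex remainder. For $k\ge2$ it is at least as strong as \OP, since $\cW$ is convex and is preserved when a PSD matrix is added to $Y$.

\begin{proposition}\label{prop:convex}
Let $k<n$ and $0<\delta\le1$. Take $Q=\one\one'\in\cP_n$, $x=\delta\one$ and $y=e_1$, the first unit vector. Then $\varphi_Q(x,y)=1/\delta$, while the convex $k\times k$ relaxation gives the bound $1$.
\end{proposition}
\begin{proof}
Every representation satisfies $\E(\one'\xi)^2\ge\E\xi_1^2\ge1/\delta$, by the Cauchy--Schwarz inequality. The representation above attains this value, and its second moment matrix is $e_1e_1'/\delta$.

Let $Y=e_1e_1'+(nI-\one\one')/\delta$. Then $Y\succeq yy'$ and $\ip{Q}{Y}=y'Qy=1$. For every proper subset $T$ we have $Y_{TT}\succeq I/\delta\succeq(e_1e_1'/\delta)_{TT}$. Hence $Y$ is feasible.
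\end{proof}

A similar construction shows that Theorem~\ref{thm:main} does not extend to terms in three variables.

\begin{example}\label{ex:three}
Let $y'Qy=(y_1+y_2-y_3)^2$, $x=\delta\one$ and $y=e_1$. For any representation, $\xi_1+\xi_2-\xi_3$ has mean $1$ and is positive with probability at most $2\delta$. Hence $\varphi_Q(x,y)\ge1/(2\delta)$. On the other hand, let
\[
Y=e_1e_1'+\theta P,\qquad P=\begin{pmatrix}1&0&1\\0&1&1\\1&1&2\end{pmatrix}.
\]
The matrix $P$ is PSD and nonnegative, and its $2\times2$ principal submatrices are positive definite. As above, $Y$ is feasible for \OPP\ when $\theta$ is large. Since $\ip{Q}{P}=0$, we get $\rho_Q(x,y)=1$.\qed
\end{example}

\subsection{Polynomial-time relaxations}
We view a weighted graph on $[n]$ as a symmetric probability distribution on ordered pairs $(i,j)$, with marginal $\mu>0$. Put $\partial(S)=\Prob(i\in S,\,j\notin S)$.

The Small-Set Expansion Hypothesis \cite{RS} states that for every $\eta>0$ there is $s>0$ for which the following two cases are NP-hard to distinguish: some set with $\mu(S)=s$ has $\partial(S)\le\eta s$; or every such set has $\partial(S)\ge(1-\eta)s$.

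Let $\partial_\varepsilon(s)=\Prob(G_1>\tau\ge G_2)$, where $\Psi(\tau)=s$ and $G_1,G_2$ are standard normal with correlation $1-\varepsilon/2$. We use the following consequence of the hypothesis \cite[Theorem 3.5]{RSTu}. For every integer $q$, all sufficiently small $\varepsilon>0$ and every $\gamma>0$, it is NP-hard to distinguish between:
\begin{itemize}
\item[(Y)] the vertices can be partitioned into $q$ sets, each with $\mu(S)=1/q$ and $\partial(S)\le2\varepsilon/q$;
\item[(N)] every set satisfies $\partial(S)\ge\partial_\varepsilon(\mu(S))-\gamma$.
\end{itemize}
(The bound in (Y) is stated there with $\varepsilon+o(\varepsilon)$ in place of $2\varepsilon$.)

\begin{theorem}\label{thm:hard}
Assume the Small-Set Expansion Hypothesis, and fix a sufficiently large integer $q$. Given $n$ and $Q\in\cP_n$, it is NP-hard to distinguish between
\[
\varphi_Q(\one/q,\one)\le4\qquad\text{and}\qquad\varphi_Q(\one/q,\one)\ge\frac{\log q}{128}.
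\]
\end{theorem}
\begin{proof}
We first choose $\varepsilon$ and $\gamma$. Put $c=1-\varepsilon/2$. Differentiating the bivariate normal distribution function with respect to the correlation gives
\[
\partial_\varepsilon(s)=\frac1{2\pi}\int_c^1\frac{e^{-\tau^2/(1+z)}}{\sqrt{1-z^2}}\,dz\ge\frac{\sqrt\varepsilon}{2\pi}\,e^{-\tau^2/(1+c)} .
\]
Let $s\in[q^{-2},q^{-1/2}]$. For large $q$ we have $\tau\ge0.9\sqrt{\log q}$. Also, $e^{-\tau^2/2}\ge\sqrt{2\pi}\,\tau s$, and $\tau$ is bounded in terms of $q$. Hence $\partial_\varepsilon(s)\ge0.3\,s\sqrt{\varepsilon\log q}$ on this interval once $\varepsilon$ is small enough. Fix such a rational $\varepsilon$, and then $\gamma$ so small that (N) implies
\begin{equation}\label{eq:expand}
\partial(S)\ge\tfrac14\mu(S)\sqrt{\varepsilon\log q}\qquad\text{whenever }q^{-2}\le\mu(S)\le q^{-1/2}.
\end{equation}

Given the graph, define $Q$ by
\[
y'Qy=\frac1{2q\varepsilon}\,\E_{(i,j)}(y_i-y_j)^2+\frac1q\sum_i\mu_iy_i^2+(\mu'y)^2 .
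\]
This form is convex. It is a sum of bivariate squares and nonnegative multiples of products $y_iy_j$, so $Q\in\cP_n$.

In case (Y), choose one of the $q$ sets uniformly at random. Let $\xi$ equal $q$ on that set and zero elsewhere. Then $\xi$ represents $(\one/q,\one)$, and $\xi'Q\xi\le2+1+1$.

In case (N), we claim that every $y\ge0$ satisfies
\begin{equation}\label{eq:key}
y'Qy\ge\frac{\log q}{64}\cdot\frac{m^2}{qs+1},\qquad\text{where }m=\mu'y,\quad s=\mu\{i:y_i>0\}.
\end{equation}
If $s>q^{-1/2}$, this follows from $y'Qy\ge m^2$ and $qs>\sqrt q\ge\log q$.

Let $0<s\le q^{-1/2}$, and put $S_z=\{i:y_i>z\}$. Let $z_0\ge0$ be the least number with $\mu(S_{z_0})<q^{-2}$. Then $m=m_1+m_2$, where
\[
m_1=\int_0^{z_0}\mu(S_z)\,dz,\qquad m_2=\sum_i\mu_i(y_i-z_0)_+ .
\]
By the Cauchy--Schwarz inequality, $m_2^2\le q^{-2}\sum_i\mu_iy_i^2$, so $y'Qy\ge qm_2^2$. By \eqref{eq:expand} and the same inequality,
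\[
\tfrac14m_1\sqrt{\varepsilon\log q}\le\int_0^\infty\partial(S_z)\,dz=\E_{(i,j)}(y_i-y_j)_+\le\Big(\frac s2\,\E_{(i,j)}(y_i-y_j)^2\Big)^{1/2}.
\]
Thus $y'Qy\ge m_1^2\log q/(16qs)$. Since $\max\{m_1,m_2\}\ge m/2$, the claim follows.

The right-hand side of \eqref{eq:key} is jointly convex in $(m,s)$ and nonincreasing in $s$. For a representation of $(\one/q,\one)$ we have $\E m=1$ and $\E s\le1/q$. Jensen's inequality and \eqref{eq:env} give $\varphi_Q(\one/q,\one)\ge(\log q)/128$.
\end{proof}

\begin{remark}
The matrix in this proof is a Stieltjes matrix plus a nonnegative matrix of rank one. Problem (QI) is polynomially solvable for either summand alone \cite{AG23,HGP}. The logarithmic loss in Theorem~\ref{thm:hard} comes from the interaction of the two signs.
\end{remark}

\section{Sparse minimum-variance portfolios}\label{sec:portfolio}

In this section we turn the random vector of Theorem~\ref{thm:main} into a single solution that satisfies a budget constraint $b'y=1$, where $b\ge0$. We add the valid constraints $b'y=1$ and $b'Yb\le1$ to \OPP.

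The vector $\xi$ can be sampled in expected polynomial time, counting real arithmetic operations and draws of standard random variables. Indeed, Lemma~\ref{lem:profile} needs only shortest paths, for $O(\log(2/\delta))$ layers, and $\Pi$ has $1/\Psi(\tau)=n^{O(1)}$ points on average.

\begin{corollary}\label{cor:portfolio}
Let $Q\in\cP_n$ and $a,b\ge0$. Let $(x,y,Y)\in\cR_n$ satisfy $b'y=1$ and $b'Yb\le1$. With probability at least a positive absolute constant, the rounding yields $(\hat x,\hat y)\in\I_n$ with
\[
b'\hat y=1,\qquad a'\hat x=O(a'x),\qquad\hat y'Q\hat y=O(\Lambda(x))\ip{Q}{Y}.
\]
In particular, rounding a near-optimal solution of the relaxation gives the following for feasible instances.
\begin{enumerate}[label=\textup{(\roman*)}]
\item For $\min\{a'x+y'Qy:\ b'y=1,\ (x,y)\in\I_n\}$, a solution within a factor $O(\log n)$ of the optimum.
\item For $\min\{y'Qy:\ b'y=1,\ \one'x\le k,\ (x,y)\in\I_n\}$ with $1\le k\le n$, a vector $\hat y\ge0$ with $b'\hat y=1$ and $O(k)$ nonzero entries, whose value is within a factor $O(\log(2n/k))$ of the optimum.
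\end{enumerate}
\end{corollary}
\begin{proof}
Let $\xi$ be given by Theorem~\ref{thm:main}, and let $\hat x$ be the indicator vector of its support. We have $\E\,b'\xi=1$, and $\E(b'\xi)^2\le C$ by \eqref{eq:mainpos} applied to $bb'$. By the Paley--Zygmund inequality, $b'\xi\ge1/2$ with probability at least $1/(4C)$. By Markov's inequality, each of the events
\[
a'\hat x>16C\,a'x\qquad\text{and}\qquad\xi'Q\xi>16C^2\Lambda(x)\ip{Q}{Y}
\]
has probability at most $1/(16C)$. So $\hat y=\xi/(b'\xi)$ has the stated properties with probability at least $1/(8C)$.

Part (i) follows from $\Lambda(x)\le\log(2n)$. For (ii), add $\one'x\le k$ to the relaxation, and replace each $x_i$ by $\max\{x_i,k/n\}$ before rounding. The point stays in $\cR_n$, and it now satisfies $\one'x\le2k$ and $\Lambda(x)\le\log(2n/k)$.
\end{proof}

\section{Conclusions}\label{sec:concl}

For convex quadratics that are sums of copositive bivariate forms, the optimal $2\times2$ relaxation together with $Y\ge0$ approximates the convex envelope within a factor $O(\log(2\min\{n,1/\delta\}))$. Convex blocks alone have the same worst case as the natural relaxation, whatever their order below $n$. If the Small-Set Expansion Hypothesis holds and $\mathrm{P}\ne\mathrm{NP}$, the dependence on $\delta$ is optimal among polynomial-time relaxations, up to a constant.

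The constant $C$ produced by the proof is large, and we have not tried to reduce it or to test the rounding numerically. Theorem~\ref{thm:hard} keeps $\delta$ fixed while $n$ grows. It therefore leaves open whether some other polynomial-time relaxation attains a ratio $o(\log n)$ on $\cP_n$.

\begin{thebibliography}{99}

\bibitem{AB} K.~M. Anstreicher and S.~Burer. Quadratic optimization with switching variables: the convex hull for $n=2$. arXiv:2002.04681, 2020.

\bibitem{AG18} A.~Atamt\"urk and A.~G\'omez. Strong formulations for quadratic optimization with M-matrices and indicator variables. \emph{Mathematical Programming}, 170:141--176, 2018.

\bibitem{AG23} A.~Atamt\"urk and A.~G\'omez. Supermodularity and valid inequalities for quadratic optimization with indicators. \emph{Mathematical Programming}, 201, 2023.

\bibitem{AGH} A.~Atamt\"urk, A.~G\'omez, and S.~Han. Sparse and smooth signal estimation: convexification of $\ell_0$-formulations. arXiv:1811.02655, 2018.

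\bibitem{BC} D.~Bienstock and T.~Chen. Solving convex QPs with structured sparsity under indicator conditions. arXiv:2411.11722, 2024.

\bibitem{BCPT} E.~G. Boman, D.~Chen, O.~Parekh, and S.~Toledo. On factor width and symmetric H-matrices. \emph{Linear Algebra and its Applications}, 405:239--248, 2005.

\bibitem{CMM} E.~Chlamt\'a\v{c}, K.~Makarychev, and Y.~Makarychev. How to play unique games using embeddings. In \emph{Proceedings of FOCS}, 2006.

\bibitem{CFGHL} S.~Choi, S.~Fattahi, A.~G\'omez, S.~Han, and L.~Lozano. Convexification of mixed-integer quadratic optimization via decision diagrams. arXiv:2608.22815, 2026.

\bibitem{DK} A.~De~Rosa and A.~Khajavirad. Explicit convex hull description of bivariate quadratic sets with indicator variables. arXiv:2208.08703, 2022.

\bibitem{DCL} H.~Dong, K.~Chen, and J.~Linderoth. Regularization vs.\ relaxation: a conic optimization perspective of statistical variable selection. arXiv:1510.06083, 2015.

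\bibitem{FaG} S.~Fattahi and A.~G\'omez. Probabilistically exact convexification of mixed-integer quadratic optimization with indicators. arXiv:2611.15492, 2026.

\bibitem{FG} A.~Frangioni and C.~Gentile. Perspective cuts for a class of convex 0--1 mixed integer programs. \emph{Mathematical Programming}, 106:225--236, 2006.

\bibitem{FGH} A.~Frangioni, C.~Gentile, and J.~Hungerford. Decompositions of semidefinite matrices and the perspective reformulation of nonseparable quadratic programs. \emph{Mathematics of Operations Research}, 45:15--33, 2020.

\bibitem{GL} O.~G\"unl\"uk and J.~Linderoth. Perspective reformulations of mixed integer nonlinear programs with indicator variables. \emph{Mathematical Programming}, 124:183--205, 2010.

\bibitem{HGA} S.~Han, A.~G\'omez, and A.~Atamt\"urk. $2\times2$-convexifications for convex quadratic optimization with indicator variables. arXiv:2004.07448, 2020.

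\bibitem{HGP} S.~Han, A.~G\'omez, and J.-S. Pang. On polynomial-time solvability of combinatorial Markov random fields. Preprint, 2022.

\bibitem{Kin} J.~F.~C. Kingman. \emph{Poisson Processes}. Oxford University Press, 1993.

\bibitem{LAGK} P.~Liu, A.~Atamt\"urk, A.~G\'omez, and S.~K\"u\c{c}\"ukyavuz. Polyhedral analysis of quadratic optimization problems with Stieltjes matrices and indicators. arXiv:2404.04236, 2024.

\bibitem{McS} E.~J. McShane. Extension of range of functions. \emph{Bulletin of the American Mathematical Society}, 40:837--842, 1934.

\bibitem{RS} P.~Raghavendra and D.~Steurer. Graph expansion and the unique games conjecture. In \emph{Proceedings of STOC}, 2010.

\bibitem{RSTe} P.~Raghavendra, D.~Steurer, and P.~Tetali. Approximations for the isoperimetric and spectral profile of graphs and related parameters. In \emph{Proceedings of STOC}, 2010.

\bibitem{RSTu} P.~Raghavendra, D.~Steurer, and M.~Tulsiani. Reductions between expansion problems. arXiv:1011.2586, 2010.

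\bibitem{Wei} D.~Wei. On two relaxations of quadratically-constrained cardinality minimization. arXiv:1210.5225, 2012.

\bibitem{WAGK} L.~Wei, A.~Atamt\"urk, A.~G\'omez, and S.~K\"u\c{c}\"ukyavuz. On the convex hull of convex quadratic optimization problems with indicators. arXiv:2201.00387, 2022.

\bibitem{ZOY} Y.~Zhang, Y.~Ouyang, and B.~Yang. Quadratic convexification with two switching variables via extreme rays. arXiv:2611.15745, 2026.

\end{thebibliography}

\end{document}
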